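# Offline $\nabla V^*$ Estimation with Continuous Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline reinforcement learning with $\alpha$-Hölder reward and transition densities, the optimal action-value function $Q^*$ can be estimated at the rate $\varepsilon_n=n^{-\alpha/(d_x+d_a+2\alpha)}$, up to logarithms. We ask how accurately the same data determine the marginal value $\nabla V^*$, where $V^*=\max_aQ^*$. Derivative estimation suggests the $L^1$ rate $\varepsilon_n^{1-1/\alpha}$, while convexity gives $\varepsilon_n^{1/2}$. For $\alpha>2$ we find a third exponent,
$$
\vartheta=\frac12+\frac{\alpha-2}{2\alpha}\binom{\alpha-2}{d_a}\Big/\sum_{j=0}^{d_a}\binom{\alpha-1}{j}\quad\text{if } d_a<\alpha-1,\qquad \vartheta=\frac12\quad\text{otherwise}.
$$
In all state and action dimensions, $\varepsilon_n^{\vartheta+o(1)}$ is the minimax rate over models whose $V^*$ is within $\varepsilon_n$ of a maximum of a fixed number of smooth functions. Without any condition on $V^*$, it is the minimax rate when $d_a=1$ or $d_a\ge\alpha-1$, and the exponent $1/2$ can be improved if and only if $d_a<\alpha-1$. The main tool is a sharp bound on the number of oscillations of a maximum of a smooth family of functions.

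## 1 Introduction

Offline reinforcement learning (RL) infers optimal values from a fixed sample of transitions. Chen et al. (2026) study this problem with states in $[0,1]^{d_x}$, actions in $[0,1]^{d_a}$, and $\alpha$-Hölder reward and transition densities. They show that $Q^*$ inherits this smoothness, and that no estimator of $Q^*$ from $n$ transitions beats the rate
$$
\varepsilon_n:=n^{-\frac{\alpha}{d_x+d_a+2\alpha}}.
$$

In many applications the quantity of interest is a derivative. The gradient of $V^*(x)=\max_aQ^*(x,a)$ is the marginal value, or shadow price, of the state: the worth of one more unit of inventory, capital or stored energy. By the envelope theorem (Milgrom and Segal, 2002),
$$
\nabla V^*(x)=\nabla_xQ^*(x,a^*(x))
$$
for almost every $x$, where $a^*(x)$ is an optimal action.

The right-hand side is a derivative of a smooth function, which suggests the rate $\varepsilon_n^{1-1/\alpha}$ of Stone (1982). However, an arbitrarily small error in $Q^*$ can move the optimal action far away. Semiconvexity of $V^*$ guarantees the rate $\varepsilon_n^{1/2}$, but it uses no derivatives beyond the second. This raises a question: *how much of the smoothness of the environment survives the maximization over actions?*

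We show that for $\alpha>2$ the answer is governed by
$$
\vartheta=\vartheta(\alpha,d_a):=
\begin{cases}
\dfrac12+\dfrac{\alpha-2}{2\alpha}\cdot\dfrac{\binom{\alpha-2}{d_a}}{\sum_{j=0}^{d_a}\binom{\alpha-1}{j}}, & d_a<\alpha-1,\\[3mm]
\dfrac12, & d_a\ge\alpha-1,
\end{cases}\tag{1.1}
$$
where the binomial coefficients have real upper arguments. The exponent does not depend on $d_x$, and it is strictly below $1-1/\alpha$ for every $d_a\ge1$.

### 1.1 Contribution

- We prove a sharp quantitative envelope theorem. If $\max_aQ(\cdot,a)$ is uniformly within $\epsilon$ of an $\alpha$-Hölder function, their gradients are within $\epsilon^{\vartheta-o(1)}$ in $L^1$. We assume neither uniqueness of the optimal action nor concavity or a margin condition.
- We derive upper and lower bounds for estimating $\nabla V^*$ from offline data. A single plug-in estimator attains all the upper bounds.

**Theorem 1.1 (Informal).** *Let $\alpha>2$ and $d_x,d_a\ge1$, and consider the minimax $L^1$ risk for $\nabla V^*$.*

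1. *Over Hölder models whose $V^*$ is within $\varepsilon_n$ of a maximum of a fixed number of $\alpha$-Hölder functions, the risk is $\varepsilon_n^{\vartheta+o(1)}$.*
2. *Over all Hölder models, the risk is $\varepsilon_n^{1-2/\alpha+2/\alpha^2+o(1)}$ if $d_a=1$, and $\varepsilon_n^{1/2+o(1)}$ if $d_a\ge\alpha-1$.*
3. *Over all Hölder models, the risk is polynomially smaller than $\varepsilon_n^{1/2}$ if and only if $d_a<\alpha-1$.*

For the unrestricted class with $2\le d_a<\alpha-1$, we do not determine the exact exponent. There our upper and lower exponents differ by $\mathcal O(\alpha^{-3})$ for fixed $d_a$.

### 1.2 Related Work

**Nonparametric RL.** For a fixed policy $\pi$, Chen and Qi (2022) show that $Q^\pi$ and its derivatives can be estimated at Stone's rates. Our lower bound shows that this fails for the derivative of the optimal value. Maran et al. (2024) obtain the optimal sample complexity of policy learning in smooth models with a simulator. Haußmann et al. (2026) give minimax rates for policy loss with continuous actions. These two works and Chen et al. (2026) concern values and policies, not $\nabla V^*$.

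**Maxima of smooth families.** Chazal et al. (2007, Theorem III.5) prove $\|\nabla f-\nabla g\|_{L^1}\lesssim\|f-g\|_\infty^{1/2}$ for Lipschitz convex functions. The polynomial approximation method of Yomdin (1983), applied to $Q$ along lines in the state space, gives the exponent $1-(d_a+1)/\alpha$. The larger of these two is the best exponent we can obtain from earlier work. It falls to $1/2$ already at $d_a=\alpha/2-1$, and (1.1) improves on it strictly for all $1\le d_a<\alpha-1$. Representation by smooth families is studied by Yomdin (1986), and Sard theorems for such maxima by Barbet et al. (2016).

Our upper bounds use the semialgebraic covering technique of Yomdin and Comte (2004). Our extremal example is a relative of Whitney's (1935) counterexample, and we analyze it by a collision count in the style of Kaufman (1968).

### 1.3 Outlines

Section 2 fixes the setting, Section 3 describes the estimator, Section 4 states the results, and Section 5 concludes. The Appendix contains all proofs.

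## 2 Preliminaries

### 2.1 Markov Decision Process

We consider a Markov decision process (MDP) with $\mathcal X=[0,1]^{d_x}$, $\mathcal A=[0,1]^{d_a}$, rewards in $[0,1]$, and a fixed discount factor $\gamma\in[0,1)$. Write $V_Q(x):=\sup_{a\in\mathcal A}Q(x,a)$. The optimal Bellman operator is
$$
\mathcal T^*Q(x,a)=\mathbb E[R+\gamma V_Q(X')\mid X=x,A=a].
$$
Its fixed point is $Q^*$, and $V^*=V_{Q^*}$. The data are $n$ independent copies of $(X,A,R,X')$. As in the lower bound of Chen et al. (2026), the pair $W=(X,A)$ is uniformly distributed.

### 2.2 Model Classes

Throughout, $\alpha>2$ and $p:=\lceil\alpha\rceil-1$.

**Definition 2.1 (Hölder Class).** The class $\mathcal H^\alpha(L)$ consists of functions on Euclidean space whose derivatives up to order $p$ are bounded by $L$, and whose derivatives of order $p$ are $(\alpha-p)$-Hölder with constant $L$. We use the same symbol for their restrictions to the unit cube.

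**Definition 2.2 (Models).** Fix $\Sigma>1$, $0<B_l<1<B_u$, $L\ge\Sigma/(1-\gamma)$ and $m\in\mathbb N$.

- $\mathfrak E_\alpha$ is the class of MDPs whose conditional reward and transition densities take values in $[B_l,B_u]$ and belong to $\mathcal H^\alpha(\Sigma)$ jointly in all variables.
- $\mathcal U$ is the set of maxima of at most $m$ functions in $\mathcal H^\alpha(L)$ on $\mathcal X$.
- $\mathfrak E_{\alpha,n}$ is the class of MDPs in $\mathfrak E_\alpha$ with $\|V^*-U\|_\infty\le\varepsilon_n$ for some $U\in\mathcal U$.

The class $\mathfrak E_\alpha$ is that of Chen et al. (2026). The subclass $\mathfrak E_{\alpha,n}$ allows kinks in $V^*$ and assumes no regularity of the optimal policy.

**Definition 2.3 (Oscillation Number).** For $f:[0,1]\to\mathbb R$, let $N_\delta(f)$ be the largest $N$ for which there are $x_0<\dots<x_N$ whose increments $f(x_i)-f(x_{i-1})$ alternate in sign and have absolute value at least $\delta$.

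### 2.3 Notations

We write $k=d_a$, $d=d_x+d_a$ and $\nu=\alpha(1-\vartheta)$. The number $\eta>0$ is arbitrarily small. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\eta$ and on the fixed model parameters. Gradients of Lipschitz functions are defined almost everywhere, and $L^1$ refers to Lebesgue measure on $\mathcal X$.

## 3 Method

The estimator runs fitted value iteration, projects onto the Hölder ball, and applies the envelope formula. Set $T=\lceil\log n/(1-\gamma)\rceil$ and $n_0=\lfloor n/T\rfloor$. Partition $[0,1]^d$ into cubes of side $h\asymp(\log n/n_0)^{1/(d+2\alpha)}$. Let $\Pi_h(w,w')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree $p$ on this partition.

**Algorithm 1 (Offline $\nabla V^*$ Estimation).**

1. Split the data into batches $\mathbb D_1,\dots,\mathbb D_T$ of size $n_0$, and set $Q_0=0$.
2. For $t=1,\dots,T$, let $Q_t$ be the following function, clipped to $[0,(1-\gamma)^{-1}]$:
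$$
w\mapsto\frac1{n_0}\sum_{i\in\mathbb D_t}\Pi_h(w,W_i)\big(R_i+\gamma V_{Q_{t-1}}(X_i')\big).
$$
3. From a countable dense subset of $\mathcal H^\alpha(L)$, choose $\widehat Q$ minimizing $\|\widehat Q-Q_T\|_\infty$ up to $1/n$.
4. Output $\widehat g(x)=\nabla_x\widehat Q(x,\widehat a(x))$, where $\widehat a(x)$ maximizes $\widehat Q(x,\cdot)$.

Thus $\widehat g=\nabla V_{\widehat Q}$ almost everywhere. We study statistical accuracy only, and assume that the optimization steps are carried out as stated.

## 4 Theoretical Analysis

Along a line in the state space, the $L^1$ error of a derivative decomposes according to the sizes of the oscillations of the value error. The following lemma is a form of rainflow counting (Rychlik, 1987).

**Lemma 4.1 (Error decomposition).** *For every Lipschitz $f:[0,1]\to\mathbb R$ and $\epsilon>0$,*
$$
\int_{\{|f|\le\epsilon\}}|f'(x)|\,dx\le\int_0^{2\epsilon}N_\delta(f)\,d\delta .
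$$

We bound the uniform error $\epsilon$ in Section 4.1 and the oscillation number in Section 4.2.

### 4.1 Error Bound for Value Function Learning

**Lemma 4.2.** *Uniformly over $\mathfrak E_\alpha$, we have $Q^*\in\mathcal H^\alpha(L)$ and $\mathbb E\|\widehat Q-Q^*\|_\infty\lesssim\varepsilon_n\log n$.*

This bound is routine; compare Maran et al. (2024). Any estimator in $\mathcal H^\alpha(L)$ with the same guarantee may replace $\widehat Q$ below.

### 4.2 Error Bound for the Maximization Step

In this subsection $d_x=1$. For $0\le u_0\le\dots\le u_k\le1$ and $t\in[0,1]$, define
$$
\Psi_u(t):=\sum_{j=0}^k\min(t,u_j)+\frac12\Big[\alpha(1-t)-(\alpha-2)\min_j|t-u_j|\Big]_+ .
$$
To interpret this function, let $\delta=r^\alpha$, and suppose that the Hessian of $-Q$ has eigenvalues $r^{(\alpha-2)u_j}$ at the peaks of $V_Q$. The first term is the exponent of the number of state–action cubes of side $r^t$ that can contain a peak. The second is the exponent of the number of peaks in one cube, which is limited because distinct peaks need distinct states. Each scale $t$ therefore bounds the total number of peaks.

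**Lemma 4.3.** *We have $\max_u\min_t\Psi_u(t)=\nu$, and the maximum is attained with $u_k=1$.*

**Theorem 4.1.** *For all $Q\in\mathcal H^\alpha(L)$ and $\delta>0$, we have $N_\delta(V_Q)\lesssim\delta^{-(1-\vartheta)-\eta}$.*

The next lemma supplies matching examples. It gives a function $-F$ with value zero at every state, such that nearly $r^{-\nu}$ bumps of height $r^\alpha$ can be added to it and are all visible in the value function.

**Lemma 4.4.** *For every $\eta>0$ there are an integer $K\ge2$ and $c_\eta>0$ with the following property. For every $r\in\{K^{-1},K^{-2},\dots\}$ there are $F\in\mathcal H^\alpha(1)$ and points $z_j=(x_j,a_j)\in[\frac14,\frac12]^{1+k}$, with $x_1<\dots<x_N$ and $N\ge c_\eta r^{-\nu+\eta}$, such that:*

1. *$F\ge0$, $F(z_j)=0$ for all $j$, and $\min_aF(x,a)=0$ for all $x$.*
2. *The balls $O_j$ of radius $c_\eta r$ around the $z_j$ are disjoint.*
3. *$F(x_i,a)\ge c_\eta r^\alpha$ whenever $(x_i,a)\in O_j$ and $i\ne j$.*

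Theorem 4.1 applies to $V_Q-U$ for smooth $U$, since $V_Q-U=V_{Q-U}$. The difference of two arbitrary value functions needs a separate argument. Put
$$
\vartheta_0:=\frac12+\frac{(\alpha-2)(\alpha-2k)_+}{2\alpha^2}.
$$

**Theorem 4.2.** *There is $\vartheta'=\vartheta'(\alpha,k)\ge\vartheta_0$, with $\vartheta'>1/2$ whenever $k<\alpha-1$, such that for all $Q_1,Q_2\in\mathcal H^\alpha(L)$ and $\delta>0$,*
$$
N_\delta(V_{Q_1}-V_{Q_2})\lesssim\delta^{-(1-\vartheta')-\eta}.
$$

**Remark 4.1.** We have $\vartheta_0=\vartheta$ when $k=1$ or $k\ge\alpha-1$. For every other fixed $k$, expanding (1.1) gives $\vartheta-\vartheta_0=\mathcal O(\alpha^{-3})$ as $\alpha\to\infty$.

### 4.3 Main Results

We return to arbitrary $d_x$.

**Theorem 4.3 (Quantitative envelope theorem).** *For $Q,Q_1,Q_2\in\mathcal H^\alpha(L)$ and $U\in\mathcal U$,*
$$
\|\nabla V_Q-\nabla U\|_{L^1}\lesssim\|V_Q-U\|_\infty^{\vartheta-\eta},\qquad
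\|\nabla V_{Q_1}-\nabla V_{Q_2}\|_{L^1}\lesssim\|V_{Q_1}-V_{Q_2}\|_\infty^{\vartheta'-\eta}.
$$
*Neither inequality holds with an exponent larger than $\vartheta$.*

**Theorem 4.4.** *The output of Algorithm 1 satisfies*
$$
\sup_{M\in\mathfrak E_{\alpha,n}}\mathbb E_M\|\widehat g-\nabla V_M^*\|_{L^1}\lesssim\varepsilon_n^{\vartheta-\eta},\qquad
\sup_{M\in\mathfrak E_{\alpha}}\mathbb E_M\|\widehat g-\nabla V_M^*\|_{L^1}\lesssim\varepsilon_n^{\vartheta'-\eta}.
$$

**Theorem 4.5 (Information-theoretic lower bound).** *With the infimum taken over all possibly randomized estimators,*
$$
\inf_{\widetilde g}\sup_{M\in\mathfrak E_{\alpha,n}}\mathbb E_M\|\widetilde g-\nabla V_M^*\|_{L^1}\gtrsim\varepsilon_n^{\vartheta+\eta}.
$$

Since $\mathfrak E_{\alpha,n}\subset\mathfrak E_\alpha$, these results and Remark 4.1 give all three parts of Theorem 1.1.

**Remark 4.2.** The table compares $\vartheta$ with the exponent of ordinary derivative estimation.

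| $\alpha$ | $1-1/\alpha$ | $d_a=1$ | $d_a=2$ | $d_a=3$ | $d_a\ge4$ |
|---|---|---|---|---|---|
| 3 | 2/3 | 5/9 | 1/2 | 1/2 | 1/2 |
| 4 | 3/4 | 5/8 | 15/28 | 1/2 | 1/2 |
| 5 | 4/5 | 17/25 | 32/55 | 13/25 | 1/2 |

A function of smoothness $s$ has exponent $1-1/s$. In this sense one action coordinate lowers the smoothness from $\alpha$ to $\alpha^2/(2\alpha-2)$, and $\lceil\alpha-1\rceil$ coordinates lower it to two. Large kinks are not the cause: in the models of Theorem 4.5, $V^*$ is within $\varepsilon_n$ of a constant.

## 5 Conclusion

Maximization over continuous actions does not increase the uniform error of a value estimate, but it slows the estimation of marginal values by a power of $n$. We determined that power near piecewise smooth value functions in all dimensions. Over the full Hölder model we determined it for $d_a=1$ and $d_a\ge\alpha-1$, and showed that the exponent exceeds $1/2$ exactly when $d_a<\alpha-1$. It remains open whether $\vartheta$ is also the exponent over the full model for $2\le d_a<\alpha-1$, and whether the factors $n^{o(1)}$ can be removed.

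## Appendix

Appendices A and B prove the results of Section 4.2. Appendix C proves Lemma 4.2, Appendix D proves Lemma 4.1 and the main results, and Appendix E states the published tools that we use.

In Appendices A and B, $d_x=1$ and $V=V_Q$. Replacing $a_i$ by $\sin^2(\pi a_i/2)$ and dividing by a constant, we may assume that $Q\in\mathcal H^\alpha(1)$ on $\mathbb R^{1+k}$ and
$$
V(x)=\max_{a\in[0,1]^k}Q(x,a)=\max_{a\in\mathbb R^k}Q(x,a).
$$
We call $(x,a)\in[0,1]^{1+k}$ an *optimal pair* if $Q(x,a)=V(x)$. At such a pair, $\nabla_aQ=0$ and $\nabla_a^2Q\preceq0$. It suffices to treat small $\delta$.

We use closed $K$-adic intervals and cubes for a large integer $K$. The *children* of a cube of side $\rho$ are its subcubes of side $\rho/K$. Constants $c,C$ do not depend on $K$, whereas $C_K$ and the constants in $\lesssim$ may. We choose $K$ so large that a factor $C$ per generation, accumulated down to side $\rho$, is at most $\rho^{-\eta}$. The value of $\eta$ may change by a constant factor between lines. Taylor polynomials have degree $p$, so on a cube of side $\rho$ they approximate derivatives of order $i\le2$ within $C\rho^{\alpha-i}$.

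## A Bounds on the Oscillation of One Value Function

Given $r$ and $u$, put $s_j=r^{u_j}$ and
$$
\chi(\rho):=\max_j\min(s_j/\rho,\rho/s_j)^{(\alpha-2)/2}.
$$
For $\rho=r^t$, the definition of $\Psi_u$ becomes
$$
r^{-\Psi_u(t)}=\max\big\{1,\chi(\rho)(\rho/r)^{\alpha/2}\big\}\prod_{j=0}^k\frac1{\max(\rho,s_j)}.\tag{A.1}
$$

### A.1 Proof of Lemma 4.3

Fix $u$ and put $D=\alpha-2\min_t\Psi_u(t)$. Evaluation at $t=0$ gives
$$
(\alpha-2)u_0\le D.\tag{A.2}
$$
In particular, $\min_t\Psi_u(t)\le\alpha/2$. For $u=(0,1,\dots,1)$ we have $\Psi_u(t)\ge\alpha/2+(k-\alpha+1)t$. This settles the case $k\ge\alpha-1$.

Let $k<\alpha-1$. At $t_i=(u_i+u_{i+1})/2$ the bracket in $\Psi_u$ is nonnegative, and evaluation there gives
$$
(\alpha-1-k+i)u_{i+1}\le D+2\sum_{j\le i}u_j+(k-1-i)u_i,\qquad 0\le i<k.\tag{A.3}
$$
For $i=k-1$, this remains true with $u_k$ replaced by $1$, because $\Psi_u(1)\le1+\sum_{j<k}u_j$.

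Let $c_0,\dots,c_k$ solve (A.2)–(A.3) with equality and $D=1$. The coefficients on the left are positive and those on the right are nonnegative. Induction therefore gives $u_j\le Dc_j$ for $j<k$, and then $1\le Dc_k$. Hence $\min_t\Psi_u(t)\le(\alpha-1/c_k)/2$.

We have $c_0=1/(\alpha-2)$. Subtracting consecutive equations gives
$$
c_1-c_0=\frac{2k\,c_0}{\alpha-1-k},\qquad c_{i+1}-c_i=\frac{k-i}{\alpha-1-k+i}(c_i-c_{i-1}).
$$
Thus $c_i-c_{i-1}=2c_0\binom{\alpha-2}{k-i}/\binom{\alpha-2}{k}>0$. By Pascal's rule,
$$
c_k=\frac1{\alpha-2}\sum_{j=0}^k\binom{\alpha-1}{j}\Big/\binom{\alpha-2}{k},
$$
so $(\alpha-1/c_k)/2=\nu$.

For $u_j=c_j/c_k$, the function $\Psi_u$ equals $\nu$ at $0,t_0,\dots,t_{k-1},1$. Since $u_k=1$, its bracket is nonnegative everywhere. It is therefore concave between consecutive points of this list, and its minimum is $\nu$. ∎

### A.2 Proof of Theorem 4.1

**Step 1: from oscillations to critical points.** Let $N=N_\delta(V)\ge4$. There are at least $(N-2)/2$ intervals $I$ with disjoint interiors on which $\max_IV$ exceeds both endpoint values by at least $\delta$. Their lengths are at least $c\delta$. Keep a fraction $\gtrsim1/\log(1/\delta)$ of them with $\ell\le|I|\le2\ell$ for some $\ell$. Put $\zeta_0=\delta/(4\ell)$ and $\mu=\delta/(8\ell^2)$.

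Fix such an $I$. For $|\zeta|\le\zeta_0$, the maximum $G(\zeta)=\max_{x\in I}(V(x)-\zeta x)$ is attained only in the interior of $I$. Its smallest maximizer $X(\zeta)$ is nonincreasing, and $G'=-X$ almost everywhere. Since $\int|X'|\le2\ell$, the derivative $X'(\zeta)$ exists and satisfies $|X'(\zeta)|\le1/\mu$ on at least half of $[-\zeta_0,\zeta_0]$.

For such a $\zeta$, let $z=(X(\zeta),a)$ be an optimal pair. It is a local minimum of $F=\zeta x-Q$, so $\nabla F(z)=0$ and $H:=\nabla^2F(z)\succeq0$. For a vector $v$ with state component $v_x$, as $t\to0$,
$$
G(\zeta+t)\ge Q(z+tv)-(\zeta+t)(X(\zeta)+tv_x)=G(\zeta)-tX(\zeta)-t^2v_x-\tfrac12t^2v^\top Hv+o(t^2).
$$
The left side equals $G(\zeta)-tX(\zeta)+\frac12t^2|X'(\zeta)|+o(t^2)$. Hence $-2v_x-v^\top Hv\le1/\mu$. Scaling $v$ so that $v_x=-1/\mu$ gives
$$
v^\top Hv\ge\mu v_x^2\quad\text{for all }v.\tag{A.4}
$$

By Fubini's theorem, one value of $\zeta$ works for half of the intervals. Keep every other one of these, so that the states of the resulting critical points of $F$ are $\ell$-separated.

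Let $r\asymp\delta^{1/\alpha}$ be a power of $1/K$. Sort the points by the dyadic sizes of the eigenvalues $\kappa_0\ge\dots\ge\kappa_k$ of $H$. We obtain a set $Z$ with $N\lesssim|Z|\log^{k+2}(1/\delta)$, and numbers $1\ge s_0\ge\dots\ge s_k\ge r$, such that on $Z$
$$
c\,s_j^{\alpha-2}\le\max(\kappa_j,r^{\alpha-2})\le Cs_j^{\alpha-2}.
$$

**Step 2: a semialgebraic enclosure.** Let $B$ be a cube of side $\rho\ge r$, and let $P$ be the Taylor polynomial of $F$ on $B$. Put $\tau=\rho^{\alpha-2}$ and $\Phi(z)=(z,\nabla P(z)/\tau)$. At a point of $Z\cap B$ we have $\|\nabla^2P-H\|\le C\tau$, so
$$
|D\Phi\,v|^2\ge c\big(|v|^2+|Hv|^2/\tau^2\big).
$$
Moreover, each eigenvalue satisfies
$$
\frac{\kappa_j/\tau}{1+\kappa_j^2/\tau^2}\le\min(\kappa_j/\tau,\tau/\kappa_j)\le C\chi(\rho)^2.
$$
Together with $\nabla F=0$ and (A.4), this shows that every point of $Z\cap B$ has the following properties:

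- (i) $|\nabla P|\le C\tau\rho$.
- (ii) The singular values of $D\Phi$, in decreasing order, are at least $c\max(1,s_j/\rho)^{\alpha-2}$ for $j=0,\dots,k$.
- (iii) $|v_x|\le C\chi(\rho)\sqrt{\tau/\mu}\,|D\Phi\,v|$ for all $v$.

Let $S$ be the set of all points of $B$ satisfying (i)–(iii). It has bounded complexity by Lemma E.1(a). By (i), $\Phi(S)$ lies in a ball of radius $C\rho$. For an orthogonal projection $\pi$ of rank $i$, let $\Gamma\subset S$ be the section from Lemma E.1(b). Lemma E.1(c) gives
$$
\operatorname{vol}_i\Phi(\Gamma)\le C\rho^i.\tag{A.5}
$$

**Step 3: counting cubes.** The map $\Phi$ is injective, and its Jacobian on $\Gamma$ is at least the product of its $i$ smallest singular values. The area formula, (ii) and (A.5) yield
$$
\operatorname{vol}_i\pi(S)\le\operatorname{vol}_i\Gamma\le C\rho^i\prod_{j>k-i}\min(1,\rho/s_j)^{\alpha-2}.
$$
By Lemma E.1(d), the number of children of $B$ that meet $Z$ is at most
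$$
C\prod_{j=0}^k\max\big\{1,K\min(1,\rho/s_j)^{\alpha-2}\big\}.
$$
The $j$th factor is at most $K$, and it equals one once $\rho\le s_jK^{-1/(\alpha-2)}$. Multiplying over generations, the number of cubes of side $\rho$ that meet $Z$ is
$$
\lesssim r^{-\eta}\prod_{j=0}^k\max(\rho,s_j)^{-1}.
$$

**Step 4: counting points in a cube.** Let $\pi$ be the projection onto the state axis. Integrating (iii) along $\Gamma$ and using (A.5), we find that $\pi(S)$ has length at most $C\chi(\rho)\sqrt{\rho^\alpha/\mu}$. It has at most $C$ components. The states of $Z$ are $\ell$-separated and $\mu\ell^2\asymp r^\alpha$, so
$$
|Z\cap B|\lesssim1+\chi(\rho)(\rho/r)^{\alpha/2}.
$$

By Step 3 and (A.1), $|Z|\lesssim r^{-\Psi_u(t)-\eta}$ whenever $r^t$ is a power of $1/K$. Since $\Psi_u$ is Lipschitz, this extends to all $t\in[0,1]$ at the price of a factor $C_K$. Lemma 4.3 now gives $|Z|\lesssim r^{-\nu-\eta}$, which proves the theorem. ∎

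### A.3 Proof of Lemma 4.4

Take the optimal $u$ from Lemma 4.3, so that $s_k=r$. Let $K$ be a large multiple of $10$, write $r=K^{-l_*}$, and put
$$
\kappa_j=s_j^{\alpha-2},\qquad\rho_l=K^{-l},\qquad w_{l,j}=\min(\rho_l,\rho_l^{\alpha-1}/\kappa_j).
$$
We first work in auxiliary coordinates $\xi=(\xi_0,\dots,\xi_k)$.

**Step 1: a random tree.** Call coordinate $j$ *free* at level $l$ if $\rho_l\ge s_j$; in that case $w_{l,j}=\rho_l$. For $l=1,\dots,l_*$, each node at level $l-1$ has one child for every integer vector $b$ with $0\le b_j<K/10$ in the free coordinates and $b_j=0$ in the others. The displacement of this child is $4\rho_lb+Y$, where $Y_j$ is uniform on $[0,w_{l,j}]$, independently over coordinates and nodes. A leaf is placed at the sum of the displacements along its path.

The $j$th coordinate of a displacement at level $l$ lies in $[0,0.4Kw_{l,j}]$, and $w_{l+1,j}\le w_{l,j}/K$. Hence all levels after $l$ contribute at most $w_{l,j}/2$, and all leaves lie in $[0,\frac12]^{k+1}$. Two leaves $z,z'$ whose paths split at level $l$ differ by at least $2\rho_l$ in some free coordinate, and by at most $Kw_{l,j}$ in coordinate $j$. Therefore
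$$
|z-z'|\ge2r,\qquad\kappa_j|(z-z')_j|\le K|z-z'|^{\alpha-1}\quad\text{for all }j.\tag{A.6}
$$
The number of nodes at level $l$ satisfies $n_l\gtrsim r^\eta\prod_j\max(\rho_l,s_j)^{-1}$.

**Step 2: separating the states.** Let $y(\xi)=\sum_j\sqrt{\kappa_j}\,\xi_j$. If two leaves split at level $l$, then $y(z)-y(z')$ contains an independent summand that is uniform on an interval of length
$$
\max_j\sqrt{\kappa_j}\,w_{l,j}=\rho_l^{\alpha/2}\chi(\rho_l).
$$
Two independent uniformly chosen leaves split at level $l$ with probability at most $K^{k+1}/n_l$, and they coincide with probability $1/n_{l_*}$. Since $s_k=r$, the maximum in (A.1) is attained by its second entry. Using $\Psi_u\ge\nu$, we get
$$
\mathbb P\big(|y(z)-y(z')|\le r^{\alpha/2}\big)\lesssim\frac1{n_{l_*}}+\sum_{l=1}^{l_*}\frac{(r/\rho_l)^{\alpha/2}}{n_l\,\chi(\rho_l)}\lesssim r^{\nu-\eta}.
$$
Fix displacements for which this bound holds conditionally. By the Cauchy–Schwarz inequality, the values $y(z)$ occupy $\gtrsim r^{-\nu+\eta}$ cells of the grid of mesh $r^{\alpha/2}$. Take one leaf from every other occupied cell. This gives a set $Z$ of $\gtrsim r^{-\nu+\eta}$ leaves whose $y$-values are $r^{\alpha/2}$-separated.

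**Step 3: extension.** Attach to $z\in Z$ the polynomial $q_z(\xi)=\sum_j\kappa_j(\xi-z)_j^2$. The differences $q_z-q_{z'}$ are affine, and (A.6) verifies the hypotheses of Lemma E.3. We obtain a nonnegative $F\in\mathcal H^\alpha(C_K)$ that equals $q_z$ within distance $cr$ of each $z\in Z$. On this neighborhood,
$$
F(\xi)\ge\frac{(y(\xi)-y(z))^2}{k+1}.
$$
Define the state and the $j$th action coordinate, $1\le j\le k$, to be
$$
\frac14+\frac{y(\xi)}{2(k+1)\sqrt{\kappa_0}}\qquad\text{and}\qquad\frac14+\frac{\xi_j}{2}.
$$
This affine map and its inverse have bounded norms, because $\kappa_j\le\kappa_0$. Finally, multiply $F$ by a smooth nonnegative cutoff in the first action coordinate that equals one on $[0,\frac34]$ and vanishes at $1$. Dividing by a constant gives all the stated properties. ∎

## B Bounds on the Difference of Two Value Functions

Fix $\delta$. A *piece* is a continuous semialgebraic function of bounded complexity on a closed interval. The *cost* of a set $E$ of states is the least number of pieces $w$ such that $w\le V+\delta$ on the domain of each piece, and every $x\in E$ has a piece with $w(x)\ge V(x)-\delta$. Cost is subadditive. We use two elementary bounds.

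**(B1)** Let $r\asymp\delta^{1/\alpha}$ be a power of $1/K$ for which Taylor errors on cubes of side $r$ are at most $\delta/2$. The states of the optimal pairs in one such cube have cost at most one. The piece is the maximum of the Taylor polynomial over the actions of the cube.

**(B2)** Suppose that the slopes of a convex function on an interval $J$ vary by at most $\sigma$. Cut $J$ into $q$ equal parts, and cut again wherever the slope passes a multiple of $\sigma/q$. On each part a supporting line has error at most $\sigma|J|/q^2$. Thus $\lesssim1+\sqrt{\sigma|J|/\delta}$ parts suffice for error $\delta/2$.

Since $V+x^2$ is convex, (B2) shows that $[0,1]$ always has cost $\lesssim\delta^{-1/2}$.

### B.1 Persistent Actions

Fix powers $\ell\le s\le1$ of $1/K$ with $s\ge r$, and put $\lambda=C_Ks^{\alpha-2}$ with a sufficiently large constant. An action $a$ is *persistent* on a $K$-adic interval $J$ if at least $2p+1$ children of $J$ contain a point where $V-Q(\cdot,a)\le\lambda|J|^2$. A state $x$ is *tame* if it has an optimal action that is persistent on some $J\ni x$ with $\ell\le|J|\le s$.

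**Lemma B.1.**

1. *The tame states have cost $\lesssim\ell^{-1}+\log(2/\ell)\sqrt{\lambda/\delta}$.*
2. *For every power $\rho\in[\ell,s]$ of $1/K$, the optimal pairs of the other states meet $\lesssim s^{-1}\rho^{-k-\eta}$ cubes of side $\rho$.*

*Proof.* (1) Fix $J$. For each persistent action, choose $p+1$ pairwise nonadjacent children that witness its persistence. This divides the persistent actions into at most $K^{p+1}$ classes.

Let $a,a'$ be in the same class, and put $g=Q(\cdot,a)-Q(\cdot,a')$. In each chosen child, $g\ge-\lambda|J|^2$ at some point and $g\le\lambda|J|^2$ at some point. By continuity, $|g|\le\lambda|J|^2$ somewhere in that child. These $p+1$ points are $|J|/K$-separated, and $|J|^\alpha\le\lambda|J|^2$. Lagrange interpolation of the Taylor polynomial of $g$ therefore gives
$$
|g^{(i)}|\lesssim\lambda|J|^{2-i}\quad\text{on }J,\qquad i=0,1,2.
$$

Fix $a'$ and a point $x_J\in J$. With the supremum taken over the class of $a'$, the function
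$$
\sup_aQ(x,a)-Q(x,a')+C_K\lambda(x-x_J)^2
$$
is convex on $J$, with slopes $\lesssim\lambda|J|$ in absolute value. Apply (B2), cut also at the multiples of $r$, and replace $Q(\cdot,a')$ by Taylor polynomials. The states of $J$ with an optimal action in this class then have cost $\lesssim1+|J|\sqrt{\lambda/\delta}+|J|/r$. Since $s\ge r$, we have $1/r\lesssim\sqrt{\lambda/\delta}$. Summing over classes and intervals proves the claim.

(2) By Lemma E.1(d), the zero set of a nonzero polynomial of degree at most $p$ meets at most $C_0K^k$ children of a cube. We may take $C_0\ge2p+1$. By compactness, a polynomial of this degree that is bounded by one at some point in each of more than $C_0K^k$ children is bounded by $C_K$ on the cube.

Let $B=J\times B'$ be a cube with $\ell\le|J|\le s$, and suppose that more than $C_0K^k$ of its children contain an optimal pair. Apply the preceding fact to the action derivatives of the Taylor polynomial of $Q$. It gives $|\nabla_aQ|\le C_K|J|^{\alpha-1}$ on $B$. The states of these pairs meet at least $2p+1$ children of $J$, so every action in $B'$ is persistent on $J$.

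Consequently, a cube containing an optimal pair of a non-tame state has at most $C_0K^k$ children with this property. Iterating from the $s^{-k-1}$ cubes of side $s$ proves the claim. ∎

If $k<\alpha/2$, take $\ell=\rho=r$ and $s\asymp r^{1-2k/\alpha}$. By Lemma B.1 and (B1), the cost of $[0,1]$ is
$$
\lesssim r^{-\eta}s^{-1}\big((s/r)^{\alpha/2}+r^{-k}\big)\lesssim\delta^{-(1-\vartheta_0)-\eta}.\tag{B.1}
$$
For $k\ge\alpha/2$, the final bound in (B.1) follows from convexity.

### B.2 Improvement below the Threshold

**Lemma B.2.** *If $k<\alpha-1$, then $[0,1]$ has cost $\lesssim\delta^{-b_k}$ for some $b_k<1/2$.*

*Proof.* We use induction on $k$. By (B1), we may take $b_0=1/\alpha$. For $k\ge1$, fix $\sigma>0$ with
$$
\sigma(\alpha-2)<\min(1,\alpha-2),\qquad\sigma(\alpha-1)<\alpha-1-k.
$$
For a small $\beta>0$, choose powers of $1/K$ with
$$
\rho\asymp\delta^\beta,\qquad s\asymp\rho^\sigma,\qquad\ell\asymp\rho^{\alpha-1}/s^{\alpha-2},
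$$
and put $\tau=\rho^{\alpha-2}$. For small $\delta$ we have $\ell\le\rho\le s$ and $r\le s$. By Lemma B.1, the tame states have cost $\lesssim\rho^{-C}+\rho^c\delta^{-1/2}$. The remaining states fall into two cases.

**Case 1: an optimal pair has $|\nabla_a\partial_xQ|\le\tau$.** Consider one of the cubes $I\times B'$ of side $\rho$ from Lemma B.1(2), and let $P$ be the Taylor polynomial of $Q$ on it. There is a constant $\theta$ such that, on this cube,
$$
|\partial_x^2Q-\theta|\le C\rho^{\min(1,\alpha-2)}\le Cs^{\alpha-2}.
$$
Let $J\subset I$ be $K$-adic with $|J|\ge\ell$. The pairs under consideration in $J\times B'$ lie in
$$
\{z\in J\times B':|\nabla_a\partial_xP(z)|\le C\tau\},
$$
which has at most $C$ components. Integrating along the paths from Lemma E.1(a), we see that $\partial_xQ-\theta x$ varies on each component by at most
$$
C(s^{\alpha-2}|J|+\tau\rho)\le C_Ks^{\alpha-2}|J|.
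$$

Let $(x,a)$ and $(x',a')$ be optimal pairs in one component, and put $g=Q(\cdot,a)-Q(\cdot,a')$. Then $|g'|\le C_Ks^{\alpha-2}|J|$ on $J$, and $g(x)\ge0\ge g(x')$. Hence
$$
V(x')-Q(x',a)=-g(x')\le\lambda|J|^2.
$$
If the states of the optimal pairs in a component meet $2p+1$ children of $J$, they are therefore all tame. So the Case 1 states of this cube meet at most $C$ children of each $J$.

It follows that all Case 1 states lie in $N'\lesssim s^{-1}\rho^{-k-\eta}$ intervals of length $\ell$ with disjoint interiors. Apply (B2) to $V+x^2$ on each of them, and use the Cauchy–Schwarz inequality. The cost is $\lesssim N'+\sqrt{N'\ell/\delta}$. For small $\eta$,
$$
N'\ell\lesssim\rho^{\alpha-1-k-\sigma(\alpha-1)-\eta}\le\rho^c,
$$
so this cost is also $\lesssim\rho^{-C}+\rho^c\delta^{-1/2}$.

**Case 2: an optimal pair has $|\partial_x\partial_{a_i}Q|\ge\tau/k$ for some $i$.** We eliminate $a_i$ after a quadratic inf-convolution (Lasry and Lions, 1986). Define
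$$
\widetilde Q(y,a)=\min_{x\in\mathbb R}\{Q(x,a)+(x-y)^2\}.
$$
The unique minimizer solves $y=x+\partial_xQ(x,a)/2$, and $\nabla\widetilde Q(y,a)=\nabla Q(x,a)$ there. The implicit function theorem gives $\widetilde Q\in\mathcal H^\alpha(C)$. Moreover,
$$
\widetilde Q(y,a)-(x-y)^2\le Q(x,a),\quad\text{with equality for }y=x+\partial_xQ(x,a)/2.\tag{B.2}
$$
At the point $(y,a)$ corresponding to a Case 2 pair, we have $\partial_{a_i}\widetilde Q=0$ and
$$
\partial_{a_i}^2\widetilde Q=\partial_{a_i}^2Q-\frac{(\partial_x\partial_{a_i}Q)^2}{2+\partial_x^2Q}\le-c\tau^2.
$$

Around this point take a box with half-width $t=c\tau^{2/\min(1,\alpha-2)}$ in $a_i$ and half-width $c\tau^2t$ in the other coordinates. On the box, $\partial_{a_i}^2\widetilde Q\le-c\tau^2$, and $\partial_{a_i}\widetilde Q$ has opposite signs on the two $a_i$-faces. The maximizer in $a_i$ is thus unique and interior, and it has $C^{\alpha-1}$ norm $\lesssim\tau^{-C}$. By the envelope formula, the maximum over $a_i$ has $C^\alpha$ norm $\lesssim\tau^{-C}$ as a function of $y$ and the other $k-1$ actions.

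Rescale this function to the unit cube, extend it, and apply the induction hypothesis. The maximum of $\widetilde Q(y,\cdot)$ over the actions of the box then has cost $\lesssim\tau^{-C}\delta^{-b_{k-1}}$. Replace each of its pieces $w$ by the piece
$$
x\mapsto\max_y\{w(y)-(x-y)^2\}.
$$
By (B.2), the new pieces are at most $V+\delta$. At every optimal pair mapped into the box, one of them is at least $V-\delta$. Finally, $\lesssim\tau^{-C}$ such boxes cover the images of all Case 2 pairs.

Altogether, the cost of $[0,1]$ is $\lesssim\rho^{-C}\delta^{-b_{k-1}}+\rho^c\delta^{-1/2}$, where $c$ and $C$ do not depend on $\beta$. A sufficiently small $\beta$ completes the induction. ∎

### B.3 Proof of Theorem 4.2

Set $\vartheta'=\max(\vartheta_0,1-b_k)$ if $k<\alpha-1$, and $\vartheta'=1/2$ otherwise. By (B.1) and Lemma B.2, each $V_{Q_i}$ is within $\delta$ of the upper envelope $w_i$ of $\lesssim\delta^{-(1-\vartheta')-\eta}$ pieces. By Lemmas E.2 and E.1(a), the interval $[0,1]$ splits into $\lesssim\delta^{-(1-\vartheta')-\eta}$ intervals and points on which $w_1-w_2$ is monotone. An increment of $V_{Q_1}-V_{Q_2}$ of size at least $5\delta$ has the same sign as the corresponding increment of $w_1-w_2$. This bounds $N_{5\delta}(V_{Q_1}-V_{Q_2})$ as claimed. ∎

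## C Bounds on Value Function Learning

*Proof of Lemma 4.2.* If $0\le Q\le(1-\gamma)^{-1}$, differentiation under the integral gives $\mathcal T^*Q\in\mathcal H^\alpha(L)$, as in Chen et al. (2026). In particular, $Q^*\in\mathcal H^\alpha(L)$.

Conditionally on the earlier batches, the unclipped estimate in round $t$ has mean equal to the projection of $\mathcal T^*Q_{t-1}$. Its bias is therefore $\lesssim h^\alpha$ uniformly. In a uniformly bounded local basis it has $\lesssim h^{-d}$ coefficients. Each is an average of $n_0$ independent variables whose range and variance are $\lesssim h^{-d}$. Bernstein's inequality and a union bound give
$$
\mathbb E\|Q_t-\mathcal T^*Q_{t-1}\|_\infty\lesssim h^\alpha+\sqrt{\frac{\log n}{n_0h^d}}+\frac{\log n}{n_0h^d}\lesssim\varepsilon_n\log n.
$$
Since $\mathcal T^*$ is a $\gamma$-contraction and $\gamma^T\le1/n$, the same bound holds for $\mathbb E\|Q_T-Q^*\|_\infty$. Finally, $\|\widehat Q-Q^*\|_\infty\le2\|Q_T-Q^*\|_\infty+1/n$. ∎

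## D Main Results

*Proof of Lemma 4.1.* Clip $f$ to $[-\epsilon,\epsilon]$. This does not increase $N_\delta$, and it makes $N_\delta=0$ for $\delta>2\epsilon$. The left-hand side is the total variation of the clipped function. This is the supremum, over finite sequences with alternating increments, of the sum of the absolute increments.

Given such a sequence, repeatedly remove a smallest increment. If it is first or last, delete its outer endpoint; otherwise delete both endpoints. The sequence remains alternating, and its smallest increment does not decrease. Each removal lowers the sum by the size of the removed increment times the decrease in the number of increments. The original sum is therefore $\int_0^\infty n(\delta)\,d\delta$, where $n(\delta)$ counts the increments left once all those smaller than $\delta$ have been removed. Since $n(\delta)\le N_\delta$, the claim follows. ∎

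*Proof of Theorem 4.3.* Write $U=\max_{j\le m}U_j$ and $\epsilon=\|V_Q-U\|_\infty$. On each line parallel to a coordinate axis, almost everywhere,
$$
|(V_Q-U)'|\le\sum_{j\le m}|V_{Q-U_j}'|\,\mathbf 1\{|V_{Q-U_j}|\le\epsilon\}.
$$
By Lemma 4.1 and Theorem 4.1, the integral along the line is $\lesssim\epsilon^{\vartheta-\eta}$. Integrating over lines and summing over coordinates gives the first inequality. The second follows in the same way from Theorem 4.2.

For sharpness, take $F$ from Lemma 4.4. Let $0\le\phi_j\le1$ be rescaled copies of a fixed smooth bump, supported in $O_j$, with $\phi_j(z_j)=1$. Put
$$
Q=-F+c_\eta r^\alpha\sum_{j\text{ even}}\phi_j,
$$
as a function of the first state coordinate and the action. Its Hölder norm is $\lesssim1$, and $0\le V_Q\le c_\eta r^\alpha$. By Lemma 4.4, $V_Q(x_j)$ equals $c_\eta r^\alpha$ for even $j$ and zero for odd $j$. Thus
$$
\|\nabla V_Q\|_{L^1}\gtrsim Nr^\alpha\gtrsim r^{\alpha\vartheta+\eta}.
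$$
Divide $Q$ by a constant, compare it with $U=0$ or $Q_2=0$, and let $r\to0$. ∎

*Proof of Theorem 4.4.* Let $\Delta=\|\widehat Q-Q^*\|_\infty$, so that $\|V_{\widehat Q}-V^*\|_\infty\le\Delta$. On $\mathfrak E_{\alpha,n}$, compare both $V_{\widehat Q}$ and $V^*$ with the function $U$ from Definition 2.2. Theorem 4.3 bounds the loss by a constant times $(\Delta+\varepsilon_n)^{\vartheta-\eta}$. On $\mathfrak E_\alpha$, it bounds the loss by a constant times $\Delta^{\vartheta'-\eta}$. Jensen's inequality and Lemma 4.2 complete the proof. ∎

*Proof of Theorem 4.5.* Use $F$ and $\phi_j$ as above, and write a state as $(x,\bar x)\in[0,1]\times[0,1]^{d_x-1}$. Partition the second factor into cubes of side $r$, indexed by $b$. Let $0\le\psi_b\le1$ be a rescaled smooth bump supported in cube $b$ and equal to one on the concentric cube $E_b$ of side $r/2$. If $d_x=1$, omit this factor. For a binary array $\omega$, define
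$$
f_\omega(x,\bar x,a)=c_*\Big(-F(x,a)+c_\eta r^\alpha\sum_{j\text{ even}}\sum_b\omega_{j,b}\,\phi_j(x,a)\psi_b(\bar x)\Big).
$$

We embed $f_\omega$ in an MDP following Chen et al. (2026). The next state is uniform and independent of the reward, whose conditional density is $y\mapsto1+12f_\omega\cdot(y-\frac12)$ on $[0,1]$. For a small constant $c_*>0$, this MDP belongs to $\mathfrak E_\alpha$. Its mean reward is $\frac12+f_\omega$, so $V^*$ equals $V_{f_\omega}$ plus a constant. Put $A_r=c_*c_\eta r^\alpha$. Since $0\le V_{f_\omega}\le A_r$, the MDP belongs to $\mathfrak E_{\alpha,n}$ when $A_r\le\varepsilon_n$.

For even $j$ and $\bar x\in E_b$, Lemma 4.4 gives
$$
V^*(x_j,\bar x)-V^*(x_{j-1},\bar x)=A_r\omega_{j,b}.
$$
Given an estimator $\widetilde g$ with first component $\widetilde g_1$, define
$$
\widetilde\omega_{j,b}=\frac1{A_r|E_b|}\int_{[x_{j-1},x_j]\times E_b}\widetilde g_1.
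$$
The domains of integration are disjoint, so
$$
\|\widetilde g-\nabla V^*\|_{L^1}\gtrsim r^{\alpha+d_x-1}\sum_{j,b}|\widetilde\omega_{j,b}-\omega_{j,b}|.
$$

If $\omega$ and $\omega'$ differ in one entry, the Kullback–Leibler divergence between the two laws of the sample is $\lesssim n\|f_\omega-f_{\omega'}\|_{L^2}^2\lesssim nr^{2\alpha+d}$. Choose a power $r\asymp n^{-1/(d+2\alpha)}$ of $1/K$ so small that this divergence is at most $1/2$ and $A_r\le\varepsilon_n$. By Pinsker's inequality, the total variation distance is at most $1/2$. As in Assouad's lemma, the average of $\mathbb E_\omega|\widetilde\omega_{j,b}-\omega_{j,b}|$ over $\omega$ is then at least $1/4$ for every entry. There are $\gtrsim Nr^{-(d_x-1)}$ entries, so the average risk is $\gtrsim Nr^\alpha\gtrsim\varepsilon_n^{\vartheta+\eta}$. ∎

## E Auxiliary Results

A semialgebraic set has *bounded complexity* if its ambient dimension and the number and degrees of its defining polynomials are bounded in terms of $\alpha$ and $k$. Their coefficients are unrestricted. We write $\operatorname{vol}_i$ for $i$-dimensional Hausdorff measure.

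**Lemma E.1 (Bochnak et al., 1998; Yomdin and Comte, 2004, Chapters 3–5).** *Let $S\subset\mathbb R^q$ be a bounded semialgebraic set of bounded complexity.*

- *(a) Sets defined by first-order formulas of bounded size in polynomials of bounded degree have bounded complexity. The set $S$ has at most $C$ components. Two points of a component can be joined within it by a piecewise $C^1$ path along which each coordinate has at most $C$ monotone stretches. A function of one variable whose graph has bounded complexity has at most $C$ monotone stretches.*
- *(b) For an orthogonal projection $\pi$ of rank $i$, there is a set $\Gamma\subset S$ of bounded complexity that $\pi$ maps bijectively onto $\pi(S)$. It is a finite union of $C^1$ manifolds of dimension at most $i$.*
- *(c) If $\dim S\le i$ and $S$ lies in a ball of radius $\rho$, then $\operatorname{vol}_iS\le C\rho^i$.*
- *(d) The set $S$ meets at most $C\sum_{i=0}^qh^{-i}\sup_\pi\operatorname{vol}_i\pi(S)$ cubes of a grid of side $h$, where $\pi$ ranges over orthogonal projections of rank $i$.*

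Part (d) is the covering bound in terms of Vitushkin variations, combined with the bound on the number of components of each affine section of $S$.

**Lemma E.2 (Sharir and Agarwal, 1995).** *The domain of the upper envelope of $N$ pieces can be divided into $\lesssim N^{1+\eta}$ intervals and points, on each of which the envelope coincides with one piece.*

This is the Davenport–Schinzel bound for partially defined functions. It applies after each piece is split into boundedly many analytic arcs. Any two such arcs either coincide on their common domain or meet boundedly often.

**Lemma E.3 (Whitney extension; Stein, 1970, Chapter VI, Theorem 4).** *Let $Z\subset[0,1]^q$ be finite. Suppose that polynomials $q_z$ of degree at most $p$ satisfy*
$$
|\partial^\iota q_z(z)|\le\Lambda,\qquad|\partial^\iota(q_z-q_{z'})(z)|\le\Lambda|z-z'|^{\alpha-|\iota|}
$$
*for all $z,z'\in Z$ and $|\iota|\le p$. Then their Whitney extension $F$ belongs to $\mathcal H^\alpha(C\Lambda)$. By its defining formula, $F(\xi)$ is a combination with nonnegative weights of values $q_z(\xi)$ with $|\xi-z|\le C\operatorname{dist}(\xi,Z)$. The weights sum to one when $\operatorname{dist}(\xi,Z)\le c$.*
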